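# On the Bailout Dividend Problem with Periodic Payments and Random Staircase Transaction Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer may pay dividends only at the arrival times of an independent Poisson process, and must inject capital to keep its surplus non-negative. Moreno-Franco and Pérez proved that a periodic $(b_1,b_2)$-policy is optimal for a spectrally negative Lévy surplus and a constant fixed cost. We let each payment consist of tranches of a given size, each with its own fixed cost. These costs do not decrease from one tranche to the next, may be infinite, and are drawn independently from the same law at each decision time. This covers random fixed costs, fees per tranche and caps on payments. We prove that a policy with one target level and a cost-dependent trigger is optimal for every integrable Lévy process that is spectrally one-sided or has a convex upward jump tail. Among conditions on the upward jumps alone, convexity is also necessary. In the spectrally negative case, optimality extends to renewal decision times whose spacing has a non-increasing density.

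## 1. Introduction

In the bailout version of de Finetti's problem, shareholders receive dividends and cover every deficit at a proportional cost. They maximize the expected net present value (NPV) of these cash flows. For a spectrally negative Lévy surplus, Avram et al. [APP] showed that a barrier policy is optimal. Junca et al. [JMP] added a fixed cost per payment, and Noba et al. [NPYY] restricted payments to Poissonian times. Moreno-Franco and Pérez [MP, Theorem 6.1] combined the two features. They proved that it is optimal to reflect the surplus at zero and to reduce it to $b_1$ whenever it is observed above $b_2$.

Without transaction costs, the periodic problem has since been solved for two-sided Lévy processes [MNP] and for Markov additive processes [N]. Periodic problems with a fixed cost and without capital injection are treated in [ALW1, ALW2, KMM]. There, as in [MP], the cost is a single constant and a payment can have any size.

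This paper removes both restrictions. A payment consists of tranches of size $M$. Opening the $i$-th tranche costs $\alpha_i$, where $\alpha_1\le\alpha_2\le\dots\le\infty$ are random and are revealed at the decision time. Such costs are known to be difficult in inventory theory. With a fixed cost and a cap, the natural modified $(s,S)$-policy is in general not optimal [CL, C, RCT]. For a fee per batch, see [L] and the partial structural results of [AHT]. Random fixed costs appear in the investment model of [CE].

Our main result, Theorem 6.1, shows that the following rule is optimal:

> Open the $i$-th tranche if and only if the surplus left by the previous tranches exceeds $b_2(\alpha_i)$, and shorten the last tranche so that the surplus does not fall below $b_1$.

The surplus is an integrable Lévy process, and one of three conditions is required:

- the decision times are Poissonian and the upward jump tail is convex, with arbitrary downward jumps and Gaussian part;
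- the decision times are Poissonian and there are no downward jumps;
- there are no upward jumps, and the decision times form a renewal process whose discounted spacing density is non-increasing.

The optimality theorem of [MP] is the case of Poissonian times, no upward jumps, $M=\infty$ and constant $\alpha_1$. Their regularity assumption on the Lévy measure is not needed. Theorem 6.4 shows that convexity cannot be replaced by any weaker condition on the upward jumps alone. This is already so for a constant cost with a cap, and for a two-valued cost without a cap.

The proof does not compute the NPV of a candidate policy. It has three steps.

1. We characterize the value function $v$ as the fixed point of a one-period operator. Dynamic programming between decision times is used in a similar way in [ABT, N].
2. We show that $v(x)-x$ has a single peak, for any non-decreasing, left-continuous cost schedule (Proposition 4.2). Shape conditions on the demand law serve a related purpose for $(s,S)$ models in [Sah].
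3. For staircase costs, we deduce that $v(x)-v(x-M)$ is non-increasing (Lemma 5.2). This notion of concavity comes from batch ordering [GT].

Steps 2 and 3 rest on $L^1$ estimates for $v'$. They follow the principle that order-preserving maps which conserve mass are $L^1$-contractions [CT].

Section 2 states the problem, and Section 3 introduces the one-period operator. Section 4 studies its fixed point and, in the model of [MP], expresses it through scale functions. Section 5 selects the thresholds. Section 6 proves their optimality and states the converse. Technical proofs and the proof of the converse are in the appendices.

## 2. Formulation of the problem

Let $X$ be a Lévy process with $X(0)=0$, Lévy measure $\Pi$ and $\mathbb E|X(1)|<\infty$. Monotone paths are allowed. The uncontrolled surplus is $x+X$, with $x\ge0$. We write $y^-=\max\{-y,0\}$.

### 2.1. Bailout dividend problem with periodic decision times and random transaction costs

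The decision times $T_1<T_2<\cdots$ have i.i.d. spacings, distributed as a random variable $T\in(0,\infty)$. We set $T_0=0$. The times are *Poissonian* if $T$ is exponential, and its rate is then called $r$.

At time $T_n$ the company learns a cost schedule $c_n$. A withdrawal of size $l$ then gives the shareholders $l-c_n(l)$. The schedules are i.i.d. copies of a random function $c:[0,\infty)\to[0,\infty]$ that is non-decreasing and left-continuous, with $c(0)=0$. The process $X$, the times and the schedules are independent. Let $(\mathcal H_t)$ be the augmented filtration generated by $X$ and the marked point process $(T_n,c_n)$.

A strategy $\pi$ consists of $\mathcal H_{T_n}$-measurable payments $l_n\ge0$ and an adapted, non-decreasing, right-continuous injection process $R$ with $R(0-)=0$. Fix $q>0$ and $\beta>1$. The strategy is *admissible* if $\mathbb E\int_{[0,\infty)}e^{-qt}dR(t)<\infty$ and
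$$U(t):=x+X(t)-\sum_{n\ge1:\,T_n\le t}l_n+R(t)\ge0,\qquad t\ge0.$$
Its discounted payments then have finite mean, and its expected NPV is
$$v^\pi(x):=\mathbb E\Big[\sum_{n\ge1}e^{-qT_n}\big(l_n-c_n(l_n)\big)-\beta\int_{[0,\infty)}e^{-qt}dR(t)\Big]\in[-\infty,\infty).$$
We call a strategy *optimal* if it attains $\sup_\pi v^\pi(x)$ for every $x\ge0$.

The costs are of *staircase type* if
$$c(l)=\sum_{i\ge1}\alpha_i\mathbf 1_{\{l>(i-1)M\}},\qquad 0\le\alpha_1\le\alpha_2\le\dots\le\infty. \tag{2.1}$$
Here $M\in(0,\infty]$ is deterministic, the sequence $(\alpha_i)$ has any law, and $0\cdot\infty=0$. The choice $M=\infty$ gives one fixed cost per payment. The choice $\alpha_2=\infty$ caps each payment at $M$. The choice $\alpha_i\equiv\alpha$ gives a fee per tranche.

**Assumption 2.1.** One of the following holds.

- **(A1)** The decision times are Poissonian and $z\mapsto\Pi((z,\infty))$ is convex on $(0,\infty)$. Equivalently, $\Pi$ has a non-increasing density $\varrho$ on $(0,\infty)$, possibly zero.
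- **(A2)** The decision times are Poissonian and $\Pi((-\infty,0))=0$.
- **(A3)** $\Pi((0,\infty))=0$, and $T$ has a density $f$ such that $e^{-qt}f(t)$ is non-increasing on $(0,\infty)$.

This assumption is in force only where stated.

### 2.2. Periodic-classical threshold strategies

A *payment rule* is a measurable function $\ell(y,c)\in[0,y]$. It defines a strategy as follows. The surplus is reflected at zero by minimal injections. If it equals $y$ at time $T_n$, the amount $\ell(y,c_n)$ is paid.

For staircase costs, let $\mathbf b=(b_1,b_2)$, where $b_1\in[0,\infty)$ and $b_2:[0,\infty]\to[b_1,\infty]$ is non-decreasing with $b_2(\infty)=\infty$. The *threshold strategy* $\pi^{\mathbf b}$ is given by the rule
$$\ell(y,c)=\min\{nM,(y-b_1)^+\},\qquad n=\#\{i\ge1:\ y-(i-1)M>b_2(\alpha_i)\}. \tag{2.2}$$

## 3. Preliminaries

Let $e_q$ be an independent exponential time with rate $q$. Set
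$$\zeta=T\wedge e_q,\quad J=\mathbf 1_{\{T<e_q\}},\quad \Xi=X(\zeta),\quad I=-\inf_{t\le\zeta}X(t),\quad \delta=\mathbb EJ<1,\quad \kappa=\mathbb E[\Xi+I].$$
We have $\mathbb E\sup_{t\le e_q}|X(t)|<\infty$ by [Sat, Theorem 25.18], so $\Xi$ and $I$ are integrable.

Let $\mathcal V_B$ be the set of non-decreasing $B$-Lipschitz functions on $[0,\infty)$. Fix $K>\kappa/(1-\delta)$. Then $\mathcal V_B$ is complete for the norm $\|u\|=\sup_{x\ge0}|u(x)|/(x+K)$. Define
$$\mathcal M_cu(y)=\max_{0\le l\le y}\{u(y-l)+l-c(l)\},\qquad \mathcal Mu=\mathbb E[\mathcal M_cu],$$
$$\mathcal Tu(x)=\mathbb E\big[J\,\mathcal Mu\big(\Xi+(x\vee I)\big)-\beta(I-x)^+\big]. \tag{3.1}$$
The maximum is attained by upper semicontinuity.

To interpret (3.1), put $R^x(t)=\sup_{s\le t}(x+X(s))^-$ and $Y^x=x+X+R^x$. Integrating out $e_q$ gives
$$\mathcal Tu(x)=\mathbb E\Big[e^{-qT}\mathcal Mu(Y^x(T))-\beta\int_{[0,T]}e^{-qt}dR^x(t)\Big]. \tag{3.2}$$
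The next lemma is proved in Appendix A.

**Lemma 3.1.** *Let $B\ge\beta$.*

*(i) If $u\in\mathcal V_B$, then $\mathcal M_cu\in\mathcal V_B$, $\mathcal M_cu\ge u$, $\mathcal M_cu(0)=u(0)$, and $(\mathcal M_cu)'\le u'\vee1$ a.e.*

*(ii) $\mathcal T$ is a contraction of $\mathcal V_B$ with modulus $\delta+\kappa/K$. Its fixed point $v$ lies in $\mathcal V_\beta$ and satisfies $v(x)\le\delta x+\kappa/(1-\delta)$.*

*(iii) If $\tilde v$ and $\tilde I$ correspond to $(\tilde X,\tilde\beta)$ in place of $(X,\beta)$, then*
$$(1-\delta)\sup_{x\ge0}|v(x)-\tilde v(x)|\le3\beta\,\mathbb E\sup_{t\le e_q}|X(t)-\tilde X(t)|+|\beta-\tilde\beta|\,\mathbb E\tilde I .$$

From now on $v$ is this fixed point. Lemma 6.2 will show that it is the value function. For $x<0$ we set $v(x)=\mathcal M_cv(x)=v(0)+\beta x$, so that $v=\mathcal Tv$ holds on $\mathbb R$ with $\mathcal T$ as in (3.1). We write
$$G(x)=v(x)-x,\qquad p=v',\qquad m=(\mathcal Mv)',\qquad h=p-1,\qquad g=m-1,$$
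where $p$ and $m$ are Borel versions with values in $[0,\beta]$. By Lemma 3.1, $G(x)\to-\infty$ as $x\to\infty$, and
$$g\le h^+\ \text{a.e.},\qquad \int_0^ag\ge\int_0^ah\quad\text{for all }a\ge0. \tag{3.3}$$
The random function inside (3.1) is $\beta$-Lipschitz in $x$ when $u=v$. Fubini's theorem therefore gives
$$p(x)=\beta\,\mathbb P(I>x)+\mathbb E[J\,m(x+\Xi);\,I\le x]\quad\text{for a.e. }x\in\mathbb R. \tag{3.4}$$
Again by Fubini's theorem, this identity holds for any choice of versions.

### 3.1. Poissonian decision times

For $\lambda>0$ and continuous $u$ of linear growth, let
$$\mathcal R_\lambda u(x)=\mathbb E\int_0^\infty e^{-\lambda t}\big(u(Y^x(t))\,dt-\beta\,dR^x(t)\big).$$
For Poissonian times, $\mathcal Tu=\mathcal R_{q+r}(r\mathcal Mu)$. Put $\Gamma=r(\mathcal Mv-v)$, so that $0\le\Gamma(x)\le rx^+$.

The Markov property gives $\mathcal R_q\Gamma=\mathcal R_{q+\lambda}(\Gamma+\lambda\mathcal R_q\Gamma)$. Thus both $v$ and $\mathcal R_q\Gamma$ are fixed points of $u\mapsto\mathcal R_{q+r}(\Gamma+ru)$. This map is a contraction for $\|\cdot\|$, with the same modulus as $\mathcal T$. Hence
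$$v=\mathcal R_q\Gamma=\mathcal R_{q+\lambda}(\Gamma+\lambda v),\qquad\lambda>0. \tag{3.5}$$
If $X$ is compound Poisson without drift and $\gamma=\Pi(\mathbb R)$, conditioning on its first jump yields
$$(q+\gamma)v(x)=\Gamma(x)+\int v(x+z)\,\Pi(dz),\qquad x\ge0. \tag{3.6}$$

## 4. Expression and shape of the function $v$

We first show that, for the surplus and decision times of [MP], finding $v$ reduces to a search for one constant, whatever the costs. Let $X$ be spectrally negative with non-monotone paths and Laplace exponent $\psi$. Let $\Phi(q)$ be the positive root of $\psi=q$. The scale function $W^{(q)}$ is the continuous increasing function on $[0,\infty)$ with Laplace transform $1/(\psi-q)$. Put $Z^{(q)}(x)=1+q\int_0^xW^{(q)}$ and $\overline Z^{(q)}(x)=\int_0^xZ^{(q)}$. The following result is proved in Appendix A.

**Proposition 4.1.** *Let $X$ be as just described, and let the decision times be Poissonian. For each $C\in\mathbb R$, the equation*
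$$u(x)=\beta\Big[\overline Z^{(q)}(x)+\frac{\psi'(0+)}q\Big]-CZ^{(q)}(x)-r\int_0^xW^{(q)}(x-y)\,(\mathcal Mu-u)(y)\,dy \tag{4.1}$$
*has a unique continuous solution $u_C$ on $[0,\infty)$. There is a constant $C^*$ such that $v=u_{C^*}$, and*
$$\frac{u_C-v}{C^*-C}\ge Z^{(q)}\qquad\text{for } C\ne C^*.$$
*In particular, $C^*$ is the only constant for which $u_C$ has at most linear growth.*

We return to general $X$. The function $v$ need not be concave, and the next result takes the place of concavity.

**Proposition 4.2.** *Under Assumption 2.1, there is $a\in[0,\infty)$ such that $G$ is concave and non-decreasing on $(-\infty,a]$ and non-increasing on $[a,\infty)$.*

*Proof.* Since $G(x)\to-\infty$ as $x\to\infty$, it suffices to find such an $a$ in $[0,\infty]$. In this form the property passes to continuous pointwise limits: take a subsequence along which the peaks converge.

Define
$$\bar h(x)=\operatorname*{ess\,sup}_{y>x}h^+(y),\qquad a=\inf\{x:\bar h(x)=0\}\in[0,\infty].$$
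The function $\bar h$ is non-increasing and right-continuous, equals $\beta-1$ on $(-\infty,0)$, and dominates $h^+$ a.e. By (3.3), we may choose versions with $h\le\bar h$ and $g\le\bar h$ everywhere. In particular, $h,g\le0$ on $[a,\infty)$. It remains to show that $h=\bar h$ a.e. on $(0,a)$.

*Step 1: (A3), and (A1) for compound Poisson processes without drift.* In both cases there are random variables $J,J'\in\{0,1\}$, $\Xi$ and $I\ge\Xi^-$, with $J+J'\le1$ and $\delta':=\mathbb E[J+J']<1$, such that
$$p(x)=\beta\,\mathbb P(I>x)+\mathbb E[(Jm+J'p)(x+\Xi);\,I\le x]\quad\text{for a.e. }x>0. \tag{4.2}$$
Under (A3) this is (3.4), with $J'=0$. In the compound Poisson case, differentiating (3.6) gives
$$(q+r+\gamma)p=rm+\int p(\cdot+z)\,\Pi(dz).$$
For this step only, let $(J,J',\Xi)$ then take the values $(1,0,0)$, $(0,1,z)$ and $(0,0,0)$ with probabilities proportional to $r$, $\Pi(dz)$ and $q$, and let $I=\Xi^-$.

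We claim that
$$k(x):=\mathbb E[(Jg+J'h)(x+\Xi);\ I\le x,\ x+\Xi\ge a]$$
is non-increasing on $(0,a)$. In the compound Poisson case,
$$k(x)=\frac1{q+r+\gamma}\int_a^\infty h(y)\varrho(y-x)\,dy,$$
and the claim holds because $h\le0$ on $[a,\infty)$ and $\varrho$ is non-increasing. Under (A3),
$$-k(x)=\mathbb E\int_0^\infty e^{-qt}f(t)\,\big(|g|\mathbf 1_{[a,\infty)}\big)(x+X(t))\,\mathbf 1_{\{x+\inf_{s\le t}X(s)\ge0\}}\,dt.$$
Let $x<y<a$. As there are no upward jumps, $x+X$ must hit $y$ before it enters $[a,\infty)$. Apply the strong Markov property at that time, and drop the constraint on the earlier part of the path. Since $e^{-qt}f(t)$ is non-increasing, we get $-k(x)\le-k(y)$. This proves the claim.

For $x\in(0,a)$, set
$$\Psi(x)=\mathbb E\big[\beta\mathbf 1_{\{I>x\}}+(J+J')\big(1+\bar h(x+\Xi)\big)\mathbf 1_{\{I\le x\}}\big]-1+k(x).$$
The variable inside the expectation is non-increasing in $x$, because $1+\bar h\le\beta$. Hence $\Psi$ is non-increasing. By (4.2), for a.e. $x\in(0,a)$,
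$$\Psi(x)-h(x)=\mathbb E\big[\big(J(\bar h-g)+J'(\bar h-h)\big)(x+\Xi);\ I\le x,\ x+\Xi<a\big]\ge0. \tag{4.3}$$
For $x<a$ we have $\bar h(x)=\operatorname{ess\,sup}_{(x,a)}h$. Therefore $\bar h\le\Psi$ on $(0,a)$.

If $a=\infty$, then $k=0$, and letting $x\to\infty$ gives $1+\bar h(\infty)\le\delta'(1+\bar h(\infty))$. This is impossible, so $a<\infty$.

Now integrate (4.3) over $(0,a)$. On $\{I\le x\}$ we have $x+\Xi\ge0$. Using Tonelli's theorem and then (3.3),
$$\int_0^a(\bar h-h)\le\mathbb E[J]\int_0^a(\bar h-g)+\mathbb E[J']\int_0^a(\bar h-h)\le\delta'\int_0^a(\bar h-h).$$
Thus $h=\bar h$ a.e. on $(0,a)$.

*Step 2: (A1) in general.* By Lemma 3.1(iii), the property passes from processes $X_n$ to $X$ whenever $\mathbb E\sup_{t\le e_q}|X_n(t)-X(t)|\to0$.

Suppose first that $\Pi$ is finite. Then $X$ is the sum of a compound Poisson process and $\mu t+\sigma B(t)$, with $B$ a Brownian motion. Replace the second summand by a compound Poisson process whose jumps are uniform on $(0,\eta)$ at rate $\lambda_+$ and uniform on $(-\eta,0)$ at rate $\lambda_-$, where
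$$\lambda_\pm=\frac{3\sigma^2}{2\eta^2}+\frac{2\mu^\pm}\eta .$$
The total upward density is still non-increasing, so Step 1 applies. Per unit time, the new summand has mean $\mu$ and variance $\sigma^2+2|\mu|\eta/3$. It therefore converges in law to $\mu t+\sigma B(t)$ as $\eta\downarrow0$. By Skorokhod's representation we may take the convergence to be almost sure and locally uniform. By Doob's inequality, the suprema over $[0,e_q]$ are bounded in $L^2$. The required convergence follows.

For general $\Pi$, let $\Pi_n=\Pi|_{(-\infty,-1/n)}+(\varrho(z)\wedge n)\mathbf 1_{\{z>0\}}dz$. This measure is finite and satisfies (A1). We can realize $X$ as the sum of a Lévy process $X_n$ with Lévy measure $\Pi_n$ and an independent pure-jump Lévy martingale. The variance of the latter per unit time is $\int z^2(\Pi-\Pi_n)(dz)$, which tends to $0$. Doob's inequality completes this step.

*Step 3: (A2).* By adding a vanishing Brownian part and using Lemma 3.1(iii), we may assume that $X$ is not monotone. The time $\zeta$ is exponential and independent of $J$. By the Wiener–Hopf factorization [Ky, Chapter 6], $I$ is exponential with some rate $\varphi>0$ and is independent of $\Xi+I\ge0$. Hence (3.4) reads
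$$p(x)=\beta e^{-\varphi x}+\delta\int_0^x\varphi e^{-\varphi(x-y)}\,\mathbb E[m(y+\Xi+I)]\,dy .$$
So $h$ has a Lipschitz version on $[0,\infty)$. Since $m\le1+\bar h$, this version satisfies $h'\le\varphi(\delta\bar h-h)$ a.e.

Suppose that $h(x_0)<\eta:=\bar h(x_0)$ for some $x_0\in(0,a)$. Then $\eta>0$, and $h'\le\varphi(\delta\eta-h)$ a.e. on $[x_0,\infty)$. It follows that $h\le\max\{h(x_0),\delta\eta\}<\eta$ on $[x_0,\infty)$. This contradicts the definition of $\eta$. ∎

## 5. Selection of a candidate optimal strategy

Let Assumption 2.1 hold, and let $b_1^*\in[0,\infty)$ be the smallest maximizer of $G$. Proposition 4.2 holds with $a=b_1^*$. In this section the costs are of staircase type. Define
$$H(x)=\int_{-\infty}^xh^-=G(b_1^*)-G(x\vee b_1^*),\qquad w(x)=H(x)-H(x-M),$$
with $H(-\infty)=w(-\infty)=0$. The quantity $w(x)$ is the largest gain that one tranche can bring at surplus $x$, before its cost. For $n\ge0$, put
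$$S_n(x)=\sum_{i=1}^n\big[w(x-(i-1)M)-\alpha_i\big].$$
The terms are non-positive once $(i-1)M\ge x$. So $n\mapsto S_n(x)$ has a smallest maximizer, which we denote by $n(x)$.

**Lemma 5.1.** *We have $\mathcal M_cv-v=\max_{n\ge0}S_n$ on $\mathbb R$. For $x\ge0$, the payment $\min\{n(x)M,(x-b_1^*)^+\}$ attains $\mathcal M_cv(x)$. If $M<\infty$, then*
$$n(x)\le n(x-M)+1,\qquad x\in\mathbb R. \tag{5.1}$$

*Proof.* Both sides of the identity vanish for $x<0$. For $x\ge0$, a payment $l$ that opens exactly $n$ tranches has gain
$$G(x-l)-G(x)-c(l)\le H(x)-H(x-nM)-\sum_{i\le n}\alpha_i=S_n(x).$$
The payment $l=\min\{nM,(x-b_1^*)^+\}$ opens at most $n$ tranches and satisfies $G(x-l)-G(x)=H(x)-H(x-nM)$. Its gain is thus at least $S_n(x)$. This proves the first two assertions.

Let $j=n(x-M)$ and $n>j$. Since $\alpha_{i+1}\ge\alpha_i$,
$$S_{n+1}(x)\le S_{j+1}(x)+\big[S_n(x-M)-S_j(x-M)\big]\le S_{j+1}(x).$$
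This gives (5.1). ∎

**Lemma 5.2.** *The function $w$ is non-decreasing. If $M<\infty$, then $v(x)-v(x-M)$ is non-increasing in $x$.*

*Proof.* If $M=\infty$, then $w=H$ and there is nothing to prove. Let $M<\infty$, and set
$$d=p-p(\cdot-M),\qquad\hat d=m-m(\cdot-M).$$
Both functions vanish on $(-\infty,0)$. The map $t\mapsto t^-$ is non-increasing and $1$-Lipschitz. Hence, a.e.,
$$w'=h^--h^-(\cdot-M)=-\vartheta d$$
for some measurable $\vartheta$ with values in $[0,1]$. It therefore suffices to prove that $d\le0$ a.e.

By (3.4) and $m\le\beta$, for a.e. $x$,
$$\begin{aligned}d(x)&=\mathbb E[J\hat d(x+\Xi);\,I\le x-M]+\mathbb E[Jm(x+\Xi)-\beta;\,x-M<I\le x]\\&\le\mathbb E[J\,\hat d^{\,+}(x+\Xi)].\end{aligned}\tag{5.2}$$

We next bound $\hat d$ in terms of $d$. Locally, $\max_nS_n$ is a maximum of finitely many Lipschitz functions. Its derivative at $x$ thus equals $S'_{n(x)}(x)$ for a.e. $x$. Put $P_j(x)=\mathbb P(n(x)\ge j)$. Lemma 5.1 and Fubini's theorem give
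$$m(x)=p(x)+\sum_{j\ge1}P_j(x)\,w'(x-(j-1)M)\quad\text{a.e.} \tag{5.3}$$
Define
$$\omega_j(y)=P_j(y+(j-1)M)-P_{j+1}(y+jM).$$
By (5.1), $\omega_j\ge0$. By telescoping, $\sum_j\omega_j\le P_1$. Subtracting (5.3) at $x-M$ from (5.3) at $x$, we obtain
$$\hat d(x)=\big(1-P_1(x)\vartheta(x)\big)d(x)+\sum_{j\ge1}(\omega_j\vartheta d)(x-jM).$$
All the coefficients are non-negative. So, with $D(x)=\int_{-\infty}^xd^+$,
$$\int_{-\infty}^x\hat d^{\,+}\le\int_{-\infty}^x\Big(1-P_1\vartheta+\sum_j\omega_j\vartheta\Big)d^+\le D(x).$$

Integrating (5.2) now gives $D(x)\le\mathbb E[J\,D(x+\Xi)]$. Since $D$ is $\beta$-Lipschitz, this implies $(1-\delta)D(x)\le\beta\,\mathbb E|\Xi|$, so $D$ is bounded. The same inequality then gives $\sup D\le\delta\sup D$. Hence $D=0$. ∎

### 5.1. The candidate optimal strategy

We take $\mathbf b^*=(b_1^*,b_2^*)$, where
$$b_2^*(\alpha)=\sup\{y:\ w(y)\le\alpha\},\qquad\alpha\in[0,\infty].$$
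The function $w$ is continuous and non-decreasing, and $w(y)\le(y-b_1^*)^+$ because $h\ge-1$. Therefore $b_2^*$ is non-decreasing, $b_2^*(\alpha)\ge b_1^*+\alpha$, and
$$w(y)>\alpha\iff y>b_2^*(\alpha). \tag{5.4}$$

## 6. Verification of optimality

**Theorem 6.1.** *Let $X$ be an integrable Lévy process, and let Assumption 2.1 hold.*

*(i) For any cost schedules as in Section 2.1, the value function is $v$. It is concave with slope at least one on $[0,b_1^*]$, and has slope at most one on $[b_1^*,\infty)$. Some optimal payment rule satisfies $\ell(y,c)\le(y-b_1^*)^+$.*

*(ii) For staircase costs (2.1), the threshold strategy $\pi^{\mathbf b^*}$ is optimal.*

The proof uses the following lemma, which does not need Assumption 2.1.

**Lemma 6.2 (Verification lemma).** *Every admissible $\pi$ satisfies $v^\pi\le v$. Every payment rule $\ell$ defines an admissible strategy. Write*
$$\Lambda(y,c)=\mathcal M_cv(y)-\big[v(y-\ell)+\ell-c(\ell)\big]\ge0,\qquad\ell=\ell(y,c).$$
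*If $\Lambda\equiv0$, this strategy has NPV $v$. Conversely, if it has NPV $v$ and the decision times are Poissonian, then $\mathbb E\Lambda(y,c)=0$ for a.e. $y>0$.*

*Proof.* Let $\pi$ be admissible. Put $x_0=x$ and $x_n=U(T_n)$ for $n\ge1$. For $t\in[T_{n-1},T_n]$, let
$$R_n(t)=\sup_{T_{n-1}\le s\le t}\big(x_{n-1}+X(s)-X(T_{n-1})\big)^-,\qquad\Delta_n(t)=R(t)-R(T_{n-1})-R_n(t),$$
where $R(T_0)$ is read as $R(0-)=0$. Since $U\ge0$, we have $\Delta_n\ge0$. By integration by parts, the discounted injections in the $n$-th period are at least
$$\int_{[T_{n-1},T_n]}e^{-qt}dR_n(t)+e^{-qT_n}\Delta_n(T_n).$$

Let $y_n=x_{n-1}+X(T_n)-X(T_{n-1})+R_n(T_n)$. Then $x_n=y_n+\Delta_n(T_n)-l_n\ge0$. By Lemma 3.1(i),
$$v(x_n)+l_n-c_n(l_n)\le\mathcal M_{c_n}v\big(y_n+\Delta_n(T_n)\big)\le\mathcal M_{c_n}v(y_n)+\beta\Delta_n(T_n).$$
Let $A_n$ be the discounted net payoff of the $n$-th period. The last two displays, (3.2) and $\mathcal Tv=v$ give
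$$\mathbb E\big[A_n+e^{-qT_n}v(x_n)\,\big|\,\mathcal H_{T_{n-1}}\big]\le e^{-qT_{n-1}}v(x_{n-1}).$$
Summing over $n$ and using $v(x_n)\ge v(0)$, we get $v^\pi(x)\le v(x)$.

For a payment rule, $\Delta_n=0$. The expected discounted injections are at most $\mathbb EI/(1-\delta)$, so the strategy is admissible. The numbers $a_n=\mathbb E[e^{-qT_n}x_n]$ satisfy $a_n\le\delta a_{n-1}+\delta^{n-1}\kappa$, so they tend to zero. The same computation therefore gives
$$v^\pi(x)=v(x)-\sum_{n\ge1}\mathbb E\big[e^{-qT_n}\Lambda(y_n,c_n)\big].$$
In particular, $v^\pi=v$ if $\Lambda\equiv0$.

Conversely, if $v^\pi=v$, the first term of the sum shows that $\mathbb E[J\Lambda(x+\Xi,c);\,I\le x]=0$ for all $x\ge0$. Integrating in $x$,
$$\int_0^\infty\mathbb E[\Lambda(y,c)]\;\mathbb E[J;\,\Xi+I\le y]\,dy=0.$$
For Poissonian times the second factor is positive for every $y>0$, because $T$ can be arbitrarily small and $X$ is right-continuous. ∎

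*Proof of Theorem 6.1.* (i) Let $\ell(y,c)$ be the smallest maximizer in $\mathcal M_cv(y)$. It is measurable. Indeed, $\ell\le t$ exactly when the maxima over $[0,t\wedge y]$ and $[0,y]$ agree, and by left-continuity both are suprema over rationals. By Lemma 6.2, this rule is optimal and $v$ is the value function. So far Assumption 2.1 has not been used.

The shape of $v$ is given by Proposition 4.2. Since $c$ is non-decreasing and $G$ is non-decreasing up to $b_1^*$, a payment larger than $(y-b_1^*)^+$ does no better than $(y-b_1^*)^+$. Hence $\ell(y,c)\le(y-b_1^*)^+$.

(ii) By Lemma 5.2, the terms $w(y-(i-1)M)-\alpha_i$ are non-increasing in $i$. Thus $n(y)$ is the number of positive terms. By (5.4), this is the number $n$ in (2.2) for $\mathbf b=\mathbf b^*$. Lemma 5.1 shows that $\Lambda\equiv0$ for this rule, and Lemma 6.2 completes the proof. ∎

**Corollary 6.3.** *Let Assumption 2.1 hold.*

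*(i) With a random fixed cost $\alpha_1$ and no cap, it is optimal to reduce the surplus to $b_1^*$ exactly when it is observed above $b_2^*(\alpha_1)$. For $\alpha<\infty$, the level $b_2^*(\alpha)$ is finite and*
$$v(b_2^*(\alpha))=v(b_1^*)+b_2^*(\alpha)-b_1^*-\alpha .$$

*(ii) With a random fixed cost $\alpha_1$ and a cap $M<\infty$, it is optimal to pay $\min\{y-b_1^*,M\}$ exactly when the observed surplus $y$ exceeds $b_2^*(\alpha_1)$. The level $b_2^*(\alpha)$ is finite if and only if $\alpha<M$.*

*Proof.* In (i), $w=H$ tends to infinity, so $b_2^*(\alpha)$ is finite and $w(b_2^*(\alpha))=\alpha$. In (ii), $v$ is non-decreasing and at most $M\delta/(1-\delta)$. For large $y$ we have $w(y)=M-[v(y)-v(y-M)]$, so $w$ increases to $M$. ∎

For constant $\alpha_1$, Poissonian times and spectrally negative $X$, part (i) recovers the optimality result of [MP]. The displayed equation is their smoothness condition.

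### 6.1. Necessity of the condition on the upward jumps

**Theorem 6.4.** *Let $\nu$ be a measure on $(0,\infty)$ with $\int(z\wedge z^2)\,\nu(dz)<\infty$. Consider all problems with Poissonian decision times, parameters $q,r>0$ and $\beta>1$, and an integrable Lévy process satisfying $\Pi|_{(0,\infty)}=\nu$. The following are equivalent.*

*(a) The function $z\mapsto\nu((z,\infty))$ is convex on $(0,\infty)$.*

*(b) Each such problem with staircase costs has an optimal threshold strategy.*

*(c) Each such problem with a constant fixed cost and a finite cap has an optimal threshold strategy.*

*(d) Each such problem with a two-valued fixed cost and no cap has an optimal threshold strategy.*

Statements (b)–(d) range over all downward jump measures, so there is no conflict with (A2). The theorem makes no necessity claim for a single constant cost without a cap. It is proved in Appendix B.

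## Appendix A. Proofs of Lemma 3.1 and Proposition 4.1

*Proof of Lemma 3.1.* (i) Taking $l=0$ gives $\mathcal M_cu\ge u$, with equality at zero. A payment feasible at $x$ is feasible at any $x'>x$, so $\mathcal M_cu$ is non-decreasing.

Let $x<x'$, and let an optimal payment at $x'$ leave the surplus $y$. If $y\le x$, the same level can be reached from $x$ at no greater cost. Then $\mathcal M_cu(x')-\mathcal M_cu(x)\le x'-x$. If $y>x$, then
$$\mathcal M_cu(x')-\mathcal M_cu(x)\le u(y)-u(x)+x'-y.$$
In both cases the increment is at most $\int_x^{x'}(u'\vee1)$.

(ii) The random function inside (3.1) has slope $\beta$ for $x<I$ and slope in $[0,B]$ for $x>I$. Hence $\mathcal T$ maps $\mathcal V_B$ into itself. Since $|\mathcal Mu-\mathcal M\tilde u|(y)\le\|u-\tilde u\|(y+K)$, we have
$$|\mathcal Tu-\mathcal T\tilde u|(x)\le\|u-\tilde u\|\,\big(\delta(x+K)+\kappa\big).$$
So $\mathcal T$ is a contraction. By uniqueness, its fixed point does not depend on $B\ge\beta$.

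Put $C=\kappa/(1-\delta)$. If $u(x)\le x+C$ for all $x$, the same bound holds for $\mathcal Mu$, and then $\mathcal Tu(x)\le\delta x+C$. Iterating from $u=0$ gives the bound on $v$.

(iii) Let $\tilde{\mathcal T}$ be the operator for $(\tilde X,\tilde\beta)$. By (3.1) and part (i), $\sup_{x\ge0}|\tilde{\mathcal T}v-v|$ is at most the right-hand side of the asserted inequality. The operator $\tilde{\mathcal T}$ contracts supremum distances by the factor $\delta$. Also $\tilde{\mathcal T}^nv\to\tilde v$, by (ii) with $B=\beta\vee\tilde\beta$. Summing the geometric series finishes the proof. ∎

*Proof of Proposition 4.1.* We use two identities from [P] and [APP]. They follow from the formulas recalled in [MP, Appendix A] by letting the upper barrier tend to infinity. For non-negative measurable $u$ of linear growth,
$$\mathbb E\int_0^\infty e^{-qt}u(Y^x(t))\,dt=Z^{(q)}(x)\frac{\Phi(q)}q\int_0^\infty e^{-\Phi(q)y}u(y)\,dy-\int_0^xW^{(q)}(x-y)u(y)\,dy,$$
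$$\mathbb E\int_0^\infty e^{-qt}dR^x(t)=\frac{Z^{(q)}(x)}{\Phi(q)}-\overline Z^{(q)}(x)-\frac{\psi'(0+)}q .$$
By (3.5), $v$ therefore solves (4.1) with
$$C^*=\frac\beta{\Phi(q)}-\frac{\Phi(q)}q\int_0^\infty e^{-\Phi(q)y}\,\Gamma(y)\,dy.$$

The comparisons in the proof of Lemma 3.1(i) show that $\mathcal M$ preserves continuity. For every $x$, the map $u\mapsto\mathcal Mu-u$ is $2$-Lipschitz for the supremum norm on $[0,x]$. As $W^{(q)}$ is locally bounded, Picard iteration converges locally uniformly to a unique continuous solution $u_C$.

Let $C<C^*$, and start the iteration at $v$. If $u-v$ is non-decreasing, then $\mathcal Mu-u\le\mathcal Mv-v$. The next iterate then exceeds $v$ by $(C^*-C)Z^{(q)}$ plus the convolution of $W^{(q)}$ with a non-negative function. This difference is again non-decreasing, and is at least $(C^*-C)Z^{(q)}$. In the limit, $u_C-v\ge(C^*-C)Z^{(q)}$. The case $C>C^*$ is symmetric. The last assertion holds because $Z^{(q)}$ grows exponentially. ∎

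## Appendix B. Proof of Theorem 6.4

Theorem 6.1 gives (a)⇒(b), and (b) contains (c) and (d). Assume (c) or (d), and assume $\nu\ne0$, since otherwise (a) is trivial. We build a problem in which $G$ is constant on an interval, and then add the upward jumps at a slow rate.

Fix $q=1$, $r>0$, and numbers $s,\alpha$ with $0<2\alpha<s$. Each payment costs $\alpha$ and is capped at $M$. We take $M\in(3s,\infty)$ in case (c) and $M=\infty$ in case (d).

Let $N$ be a Poisson process with rate one. Let $Q$ be an independent centred Lévy process with Lévy measure $\nu$ and no Gaussian part. For $\theta>0$ and $\varepsilon\ge0$, put
$$X_\varepsilon(t)=Q(\varepsilon t)-sN(t),\qquad\beta=2+\varepsilon\theta .$$
The associated functions carry the subscript $\varepsilon$. For $\varepsilon>0$, the time change $t\mapsto t/\varepsilon$ turns this into a problem with upward jump measure $\nu$, without changing the NPV of any payment rule. So (c) or (d) applies to $X_\varepsilon$.

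*Step 1: the problem with $\varepsilon=0$.* Condition (A1) holds, and $\Gamma_0=r(w_0-\alpha)^+$. By (3.6),
$$2v_0(y)=\Gamma_0(y)+v_0(y-s),\qquad y\ge0. \tag{B.1}$$
Hence $2h_0=-1+\Gamma_0'+h_0(\cdot-s)$ a.e. on $(0,\infty)$, with $h_0=1$ on $(-\infty,0)$.

Let $t=b_2^*(\alpha)>0$. Since $\Gamma_0=0$ on $[0,t)$, we get $h_0=0$ on $(0,s\wedge t)$ and $h_0=-1/2$ on $(s,2s\wedge t)$. By Proposition 4.2, $b_1^*=0$. Therefore $-1\le h_0\le0$ on $(0,\infty)$, and $w_0=H_0$ on $[0,M)$. The definition of $t$ now gives $t=s+2\alpha$.

On $(t,M)$ we have $\Gamma_0'=-rh_0$, so $(2+r)h_0\in[-2,-1]$. It follows that $H_0(2s)>\alpha$, that $0\le H_0(y)\le(y-s)^+$, and that
$$H_0(y)\to\tfrac12\min\{(y-s)^+,2\alpha\}\qquad\text{as }r\to\infty\text{ and, in case (c), }M\to\infty. \tag{B.2}$$

*Step 2: a formula for $G_\varepsilon$.* By Lemma 3.1(iii), $v_\varepsilon\to v_0$ uniformly on $[0,\infty)$ as $\varepsilon\downarrow0$. Hence $\Gamma_\varepsilon\to\Gamma_0$ uniformly. The oscillation of $G_0$ on $[0,s+\alpha]$ is $\alpha/2$, so $\Gamma_\varepsilon=0$ on this interval for small $\varepsilon$. Define
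$$\chi_\varepsilon(y)=\tfrac12\big[v_\varepsilon(0)+\beta(y-s)-v_\varepsilon(y-s)-\Gamma_\varepsilon(y)\big].$$
By (B.1), $\chi_0=H_0$. For small $\varepsilon$, the function $\chi_\varepsilon$ vanishes on $(-\infty,s]$ and is non-negative on $[s,s+\alpha]$. Moreover,
$$\chi_\varepsilon(y)-H_0(y)=\varepsilon\theta(y-s)/2+o(1)\quad\text{uniformly in }y\ge s,$$
and $H_0\ge\alpha/2$ on $[s+\alpha,\infty)$. So, for each $\eta>0$ and all small $\varepsilon$,
$$(H_0(y)-\eta)^+\le\chi_\varepsilon(y)\le H_0(y)+\eta\,y\,\mathbf 1_{\{y>s\}},\qquad y\in\mathbb R. \tag{B.3}$$

Let $\tau$ be an independent exponential time with mean $\varepsilon/2$. For $x\ge0$, put
$$\rho=\big(x+\inf_{t\le\tau}Q(t)\big)^-,\qquad V=x+Q(\tau)+\rho .$$
Conditioning in $v_\varepsilon=\mathcal R_1\Gamma_\varepsilon$ on the first jump of $N$ gives
$$v_\varepsilon(x)=\mathbb E\big[\tfrac12\big(\Gamma_\varepsilon(V)+v_\varepsilon(V-s)\big)-\beta\rho\big].$$
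Since $\mathbb EV=x+\mathbb E\rho$, this can be written as
$$F_\varepsilon(x):=\frac{2G_\varepsilon(x)-v_\varepsilon(0)+\beta s}\varepsilon=\theta x-\frac2\varepsilon\,\mathbb E\chi_\varepsilon(V)-\frac\beta\varepsilon\,\mathbb E\rho . \tag{B.4}$$

*Step 3: the limit of $F_\varepsilon$.* Set
$$F^\theta(x)=\theta x-\int H_0(x+z)\,\nu(dz),\qquad x\in[0,s],$$
and $F^\theta=-\infty$ on $(s,\infty)$. This function is finite on $[0,s)$ and continuous from $[0,s]$ into $[-\infty,\infty)$. We claim that, as $\varepsilon\downarrow0$,
$$\limsup F_\varepsilon(x_\varepsilon)\le F^\theta(x)\ \text{ if }0\le x_\varepsilon\to x,\qquad F_\varepsilon(x)\to F^\theta(x)\ \text{ if }0<x<s. \tag{B.5}$$

We first note that, if $u$ is Lipschitz and vanishes on $(-\infty,\eta]$ for some $\eta>0$, then
$$\frac2\varepsilon\,\mathbb Eu(Q(\tau))\to\int u\,d\nu. \tag{B.6}$$
Suppose that $u$ is also smooth with bounded second derivative. By Dynkin's formula, the left side equals $\mathbb E[\mathcal Au(Q(\tau))]$, where
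$$\mathcal Au(y)=\int[u(y+z)-u(y)-zu'(y)]\,\nu(dz).$$
This function is bounded and continuous, so the limit is $\mathcal Au(0)=\int u\,d\nu$. A general $u$ differs from a suitable mollification by at most an arbitrarily small multiple of a fixed smooth step function vanishing on $(-\infty,\eta/4]$. This proves (B.6).

Let $x_\varepsilon\to x$ and $\eta>0$. The function $H_0$ is non-decreasing and $1$-Lipschitz. By (B.3) and (B.4), for small $\varepsilon$,
$$F_\varepsilon(x_\varepsilon)\le\theta x_\varepsilon-\frac2\varepsilon\,\mathbb E\big(H_0(x+Q(\tau))-2\eta\big)^+ .$$
If $x\le s$, apply (B.6) and let $\eta\downarrow0$. If $x>s$, take $2\eta<H_0(x)$, so that the right side tends to $-\infty$. This proves the first part of (B.5).

Now let $0<x<s$. The variable $-\inf_{t\le\tau}Q(t)$ is exponential, with rate $\varphi$ determined by
$$\frac2\varepsilon=\int(e^{-\varphi z}-1+\varphi z)\,\nu(dz)\le(\varphi+\varphi^2)\int(z\wedge z^2)\,\nu(dz).$$
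So $\varphi$ is at least of order $\varepsilon^{-1/2}$, and $\mathbb E\rho=e^{-\varphi x}/\varphi=o(\varepsilon)$. Choose a Lipschitz function $u(y)\ge y\mathbf 1_{\{y>s\}}$ that vanishes for $y\le(x+s)/2$. By (B.3),
$$\mathbb E\chi_\varepsilon(V)\le\mathbb E(H_0+\eta u)(x+Q(\tau))+o(\varepsilon).$$
Applying (B.6) and letting $\eta\downarrow0$ gives $\liminf F_\varepsilon(x)\ge F^\theta(x)$. This completes the proof of (B.5).

*Step 4: the second cost value in case (d).* In case (d), we add cost-free decision times at rate $\varepsilon^2$. The total rate becomes $\tilde r=r+\varepsilon^2$, and the fixed cost takes the values $0$ and $\alpha$. Let $\tilde{\mathcal T}$ and $\tilde v_\varepsilon$ be the new operator and value function.

A cost-free payment at surplus $y$ gains at most $y$. Hence (3.5), with $\lambda=\tilde r$, gives
$$0\le\tilde{\mathcal T}v_\varepsilon(x)-v_\varepsilon(x)\le\varepsilon^2\,\mathbb E\int_0^\infty e^{-(1+\tilde r)t}\,Y^x(t)\,dt .$$
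In Lemma 3.1(ii), $K$ and the contraction modulus can be chosen uniformly for $\varepsilon\le1$. It follows that $\|\tilde v_\varepsilon-v_\varepsilon\|=O(\varepsilon^2)$.

In case (d) we now replace $F_\varepsilon$ by $F_\varepsilon+2(\tilde v_\varepsilon-v_\varepsilon)/\varepsilon$, which still satisfies (B.5). In both cases, $F_\varepsilon$ is then a positive multiple of the function $G$ of the problem at hand, plus a constant.

*Step 5: consequences of optimality.* Let $b_\varepsilon$ be the target level $b_1$ of an optimal threshold strategy. By Lemma 6.2, its payment is a maximizer for a.e. surplus $y$ and each possible cost value.

Since $H_0(2s)>\alpha$, for small $\varepsilon$ it is strictly better to pay at cost $\alpha$ than to wait, at every $y\in(2s,3s)$. Hence $b_\varepsilon\le b_2(\alpha)\le2s$, and the rule pays $y-b_\varepsilon$ at these points. Thus $b_\varepsilon$ maximizes $F_\varepsilon$ on $[0,2s]$. In addition:

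- In case (c), the rule moves the surplus from $x+M$ to $x$ for $x\in(b_\varepsilon,s)$. Any level in $[x,s]$ could be reached at the same cost. So $F_\varepsilon$ is non-increasing on $[b_\varepsilon,s]$.
- In case (d), the rule pays nothing below $b_\varepsilon$, even at zero cost. So $F_\varepsilon$ is non-decreasing on $[0,b_\varepsilon]$.

Let $A_\theta$ be the set of maximizers of $F^\theta$ on $[0,s]$. Take a limit point of $b_\varepsilon$ and use (B.5). For every $\theta>0$ we obtain $b\in A_\theta$ such that $F^\theta$ is non-increasing on $[b,s]$ in case (c), and non-decreasing on $[0,b]$ in case (d).

*Step 6: convexity of the tail.* We first show that $A_\theta$ is an interval for each $\theta>0$. Let $x_1<x_2$ belong to $A_\theta$.

In case (c), take $0<\theta'<\theta$. Every point of $A_{\theta'}$ is at most $x_1$, so $F^{\theta'}$ is non-increasing on $[x_1,x_2]$. In case (d), take $\theta'>\theta$. Every point of $A_{\theta'}$ is at least $x_2$, so $F^{\theta'}$ is non-decreasing on $[x_1,x_2]$. Letting $\theta'\to\theta$, we see in both cases that $F^\theta$ is monotone on $[x_1,x_2]$, and hence constant there.

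Define $F^0$ and $A_0$ by the same formulas with $\theta=0$. Since $F^0$ is non-increasing, $A_0$ is an interval containing $0$.

Fix $x\in(0,s)$. The sets $\{\theta\ge0:\min A_\theta\le x\}$ and $\{\theta\ge0:\max A_\theta\ge x\}$ are closed and cover $[0,\infty)$. The first contains $0$, and the second contains all large $\theta$. By connectedness they intersect, so $x\in A_\theta$ for some $\theta$. Thus $F^0$ has a supporting line from above at each point of $(0,s)$, and is concave there.

Now pass to the limit (B.2) by dominated convergence. We find that
$$x\mapsto\int\min\{(x+z-s)^+,2\alpha\}\,\nu(dz)=\int_{s-x}^{s-x+2\alpha}\nu((z,\infty))\,dz$$
is convex on $(0,s)$. Divide by $2\alpha$ and let $\alpha\downarrow0$. By right-continuity, $z\mapsto\nu((z,\infty))$ is convex on $(0,s)$. Since $s$ is arbitrary, (a) holds. ∎
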